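# Hypercontractivity on the circle: what higher moments buy in stochastic knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic knapsack, items have independent random sizes, and one wants a most profitable set that overflows a given capacity with probability at most $p$. De (SODA 2018) showed that for sizes of bounded kurtosis this can be done in time $n^{\tilde O(1/\epsilon^2)}$, losing $\epsilon$ in profit and in probability but nothing in capacity. The distributions that motivate his theorem have all their moments under control. We ask whether higher moments lower the exponent of $n$. They do, provided that they are measured modulo every period.

1. If the $q$-th and second moments of each size are comparable modulo every period, the exponent drops to $(1/\epsilon)^{O(1/q)}\,2^{O(\sqrt{\log(1/\epsilon)})}$. For every family that De lists, it becomes $2^{O(\sqrt{\log(1/\epsilon)})}$.
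2. Under the Exponential Time Hypothesis (ETH), both factors in this exponent are necessary. With ordinary moment bounds of all orders, the exponent remains polynomial in $1/\epsilon$.
3. If all atoms have probability bounded below, the time improves to $n^{O(\log(1/\epsilon))}\cdot 2^{2^{O(\sqrt{\log(1/\epsilon)})}}$, and again both factors are necessary under ETH. For log-concave sizes it improves to $(n/\epsilon)^{O(\log^2(1/\epsilon))}$.

One deterministic algorithm achieves all the upper bounds, and it never relaxes the capacity.

## 1 Introduction

An instance of chance-constrained stochastic knapsack has $n$ items with profits $v_i>0$ and independent random sizes $X_i$, a capacity $C>0$, and an overflow probability $p$. Writing $Z_S=\sum_{i\in S}X_i$, we wish to maximize $\sum_{i\in S}v_i$ subject to $\Pr[Z_S>C]\le p$.

Most approximation schemes for this problem enlarge the knapsack. De [De] avoided this for $(c,2,4)$-hypercontractive sizes, that is, sizes of kurtosis at most $c^4$. His algorithm guesses the $\tilde O(c^4/\epsilon^2)$ items of largest variance in the solution and treats the rest as a Gaussian or a constant. The exponent $1/\epsilon^2$ comes from the rate in the Berry–Esseen theorem.

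De's examples are the Gaussian, Poisson, exponential, Laplace, uniform, Beta, Gamma and Maxwell laws, and the finitely supported laws. All of them are $(c,2,q)$-hypercontractive for every $q$, with $c$ growing slowly in $q$. So it is natural to ask:

> *Does hypercontractivity of order $q>4$ give a smaller exponent, and how small can the exponent become?*

One might hope to replace the Berry–Esseen theorem by an Edgeworth expansion. The obstacle is arithmetic. The sizes may lie on or near unrelated lattices, and the event $Z_S>C$ is sensitive to this at arbitrarily fine scales. Moments on the real line cannot detect such structure. We show that moments on the circle can.

### 1.1 Our results

**Definition 1.** An *$(\epsilon,\epsilon)$ approximation* is a set $S$ with $\Pr[Z_S>C]\le p+\epsilon$ whose profit is at least $1-\epsilon$ times the optimum for overflow probability $p$.

Throughout, $n\ge2$, $\epsilon\le1/2$, and $b\ge n$ is the input length. The mean and variance of each size are given as rationals. We also assume that for any $\gamma>0$ one can compute, in time $\mathrm{poly}(b,1/\gamma)$, a finitely supported rational law whose distribution function is uniformly within $\gamma$ of that of $X_i$. Finitely supported sizes are given explicitly. The algorithm allows negative sizes, and the lower bounds use only nonnegative ones.

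#### 1.1.1 Approximation scheme for periodically hypercontractive sizes

Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $X'$ denote an independent copy of $X$.

**Definition 2.** Let $c\ge1$ and $q\ge4$. A random variable $X$ of finite variance is *periodically $(c,2,q)$-hypercontractive* if for every real $t$,
$$\big(\mathbf E\|t(X-X')\|^q\big)^{1/q}\le c\,\big(\mathbf E\|t(X-X')\|^2\big)^{1/2}.$$

The condition is invariant under affine maps. Letting $t\to0$ recovers ordinary hypercontractivity of $X-X'$.

**Theorem 3.** For periodically $(c,2,q)$-hypercontractive sizes, an $(\epsilon,\epsilon)$ approximation can be computed deterministically in time $\mathrm{poly}(b)\cdot n^K$, where
$$K=c^{O(1)}\,(1/\epsilon)^{6/(q-2)}\,2^{O(\sqrt{\log(1/\epsilon)})}.$$
The implied constants are absolute.

For fixed $c$ and $q>5$, this exponent is smaller than De's. Call a law *$\alpha$-balanced* if it is finitely supported and each atom has probability at least $\alpha$. Appendix A shows that the laws in the next statement have $c=O(q)$, so we may take $q=4+\sqrt{\log(1/\epsilon)}$.

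**Corollary 4.** Fix $\alpha>0$ and a finite list of Beta and Gamma laws. Suppose that each size is an affine image of a log-concave law, an $\alpha$-balanced law, a Poisson law of mean at least $\alpha$, or a law on the list. Then an $(\epsilon,\epsilon)$ approximation can be computed in time $\mathrm{poly}(b)\cdot n^{2^{O(\sqrt{\log(1/\epsilon)})}}$.

In particular, accuracy $1/\mathrm{poly}(n)$ costs time $\mathrm{poly}(b)\,2^{n^{o(1)}}$. De's bound is no better than exhaustive search once $\epsilon\le n^{-1/2}$.

#### 1.1.2 Lower bounds

**Theorem 5.** Assume ETH. There is a constant $\gamma>0$ such that no algorithm computes $(\epsilon,\epsilon)$ approximations in time $\mathrm{poly}(b)\cdot n^{O(K)}$ in any of the following settings.

- (i) $K=(1/\epsilon)^{\gamma}$, and each size always lies within two standard deviations of its mean.
- (ii) $K=(1/\epsilon)^{\gamma/q}$, and each size is periodically $(2,2,q)$-hypercontractive, for any fixed integer $q\ge4$.
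- (iii) $K=2^{\gamma\sqrt{\log(1/\epsilon)}}$, and each size is uniform on two points.

Part (i) explains why Definition 2 refers to the circle. The sizes in (iii) are periodically $(\sqrt2,2,q)$-hypercontractive for every $q$. Thus additional moments help until $q$ reaches about $\sqrt{\log(1/\epsilon)}$, and then they stop helping. We do not determine the best constants in these exponents.

#### 1.1.3 Approximation schemes for balanced and log-concave sizes

For $\alpha$-balanced sizes, De obtains time $n^{\tilde O(1/(\alpha\epsilon^2))}$. Here most of the dependence on $\epsilon$ can be moved out of the exponent of $n$.

**Theorem 6.** For $\alpha$-balanced sizes with $\alpha\le1/2$, an $(\epsilon,\epsilon)$ approximation can be computed in time
$$\mathrm{poly}(b)\cdot n^{O(\alpha^{-1}\log(1/\alpha\epsilon))}\cdot\exp\!\Big(\alpha^{-O(1)}2^{O(\sqrt{\log(1/\epsilon)})}\Big).$$
Under ETH there is $\gamma>0$ such that time $f(\epsilon)\,\mathrm{poly}(b)\,n^{\gamma\log(1/\epsilon)}$ is impossible for every function $f$, even when $\alpha=1/2$.

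The last factor of the upper bound is necessary by Theorem 5(iii). It is not needed for log-concave sizes.

**Theorem 7.** For sizes with log-concave densities, an $(\epsilon,\epsilon)$ approximation can be computed in time $\mathrm{poly}(b)\cdot(n/\epsilon)^{O(\log^2(1/\epsilon))}$.

### Prior work

Approximation algorithms for this problem begin with Kleinberg, Rabani and Tardos [KRT]. Schemes that keep the capacity were found for Poisson sizes by Goel and Indyk [GI] and for Gaussian sizes by Goyal and Ravi [GR]. The schemes for general sizes of Bhalgat, Goel and Khanna [BGK], Li and Deshpande [LD], and Li and Yuan [LY] enlarge the capacity. Besides the theorem discussed above, De gives quasi-polynomial schemes when all sizes share a support of constant size. More recent papers treat Gaussian sizes [KL] or adaptive policies [BT]. We know of no published improvement on De's exponent for the classes in Corollary 4 and Theorems 6 and 7.

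Our proofs borrow several ideas. The critical index is due to Servedio [Ser], and De brought it to this problem. Sparse covers for sums of independent variables originate with Daskalakis and Papadimitriou [DP]. Diakonikolas, Kane and Stewart [DKS1, DKS2] obtained covers and structure theorems by expanding the logarithm of the Fourier transform. Those papers, and the work of De, Long and Servedio [DLS], assume a small common support. The frequency level sets used below go back to Halász [Hal]. Dissociated sets appear in the inverse theorems of Arak [AZ] and of Tao and Vu [TV], and our bound on their size is a simple case of Chang's lemma [Cha].

### Overview of our techniques

**Proof overview of Theorem 3.** Like De, we split a solution into a head of $\mathrm{poly}(c/\epsilon)$ items and a tail that is summarized by its mean and variance. We then build the heads one item at a time, discarding any head that is nearly stochastically dominated by one we keep. The running time is governed by the number of essentially different laws that a head can have, up to translation.

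To bound that number, we define a critical index in frequency space. An item is removed if it moves the phase noticeably at some frequency where the Fourier transform of the current sum may be large. A potential function shows that there are few removals. Periodic hypercontractivity then implies that, with high probability, all remaining items have phase at most $\delta$ at all these frequencies simultaneously.

Put $L\approx\log(1/\epsilon)$. A packing argument shows that the remaining phases span a space of dimension $O(L/\log(1/\delta))$. The logarithm of the Fourier transform is close to a polynomial of degree $O(L/\log(1/\delta))$ on this space. The choice $\delta=e^{-\sqrt L}$ balances the number of removed items against the number of coefficients.

**Proof overview of Theorem 5.** For symmetric sizes, stochastic knapsack can minimize the probability that a sum equals its mean. We arrange that this probability is smallest exactly when the chosen items form a perfect three-dimensional matching. For fair coins, we place $2^{r-1}$ weight vectors in an $r$-dimensional lattice. Any imbalance among them changes a point probability by at least $2^{-O(r^2)}$, which accounts for the square root.

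## 2 Some facts from probability

We write $d_{\rm cdf}$ for the Kolmogorov distance and $d_{\rm TV}$ for the total variation distance. Two variables $X,Y$ are *$\theta$-close up to translation* if $d_{\rm cdf}(X,Y+s)\le\theta$ for some real $s$. The concentration function $Q_X(x)=\sup_a\Pr[a\le X\le a+x]$ satisfies $Q_X(\lambda x)\le\lceil\lambda\rceil Q_X(x)$ for $\lambda>0$.

Put $\varphi_X(t)=\mathbf E e^{2\pi itX}$ and $\psi_X(t)=\mathbf E\|t(X-X')\|^2$. Since $8\|x\|^2\le1-\cos2\pi x\le2\pi^2\|x\|^2$,
$$|\varphi_X|\le e^{-4\psi_X}\qquad\text{and}\qquad 1-|\varphi_X|^2\le2\pi^2\psi_X.\tag{1}$$

**Fact 8.** Let $Z$ be a sum of independent variables $X_i$.

- (a) (Kolmogorov–Rogozin [Pet].) $Q_Z(x)=O\big((\sum_i(1-Q_{X_i}(x)))^{-1/2}\big)$ for $x>0$.
- (b) (Mean central limit theorem [Gol].) If $\operatorname{Var}Z>0$, then $Z$ can be coupled with a Gaussian of the same mean and variance so that their expected distance is $O(\sum_i\mathbf E|X_i-\mathbf EX_i|^3/\operatorname{Var}Z)$.
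- (c) (Esseen's smoothing inequality [Pet].) If $Y$ has density at most $m$, then for all $T>0$,
$$d_{\rm cdf}(Z,Y)=O\Big(\frac mT+\int_{-T}^T\frac{|\varphi_Z(t)-\varphi_Y(t)|}{|t|}\,dt\Big).$$

**Fact 9** [LV]**.** Sums of independent log-concave variables are log-concave. A log-concave $X$ of variance $\sigma^2$ has density at most $1/\sigma$ and satisfies $\Pr[|X-\mathbf EX|>x\sigma]\le e^{1-x}$.

**Lemma 10.** If $X$ is periodically $(c,2,4)$-hypercontractive with variance $\sigma^2>0$, then $\mathbf E|X-\mathbf EX|^3\le2c^2\sigma^3$ and $Q_X(\sigma)\le1-1/(8c^4)$.

*Proof.* Let $D=X-X'$. Divide the defining inequality by $|t|$ and let $t\to0$. Fatou's lemma gives $\mathbf ED^4\le4c^4\sigma^4$. The first claim follows from $\mathbf E(X-\mathbf EX)^4\le\mathbf ED^4$ and Cauchy–Schwarz. By Paley–Zygmund, $Q_X(\sigma)^2\le\Pr[|D|\le\sigma]\le1-1/(4c^4)$. ∎

We also use two elementary observations.

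**Fact 11.** A compact set of vectors spanning an $r$-dimensional real space contains a basis in which every vector of the set has all coordinates in $[-1,1]$.

Indeed, choose $r$ of the vectors that span the largest volume and apply Cramer's rule.

**Fact 12.** Given $S$ and $\gamma$, an explicit law within $\gamma$ of $Z_S$ in $d_{\rm cdf}$ can be computed in time $\mathrm{poly}(b,1/\gamma)$.

To do so, convolve $\gamma/(2n)$-approximations of the sizes one at a time. After each step, pass to the uniform law on $\lceil2n/\gamma\rceil$ quantiles. The errors add.

## 3 Proof of Theorem 3

In this section $\theta$ is a power of $1/2$ smaller than a suitable absolute constant. Call $S\subseteq[n]$ *short* if $|S|\le1/\theta$. Let $\mathcal N(\theta)$ be the least number of classes into which the short sets can be divided so that any two sums in a class are $11\theta$-close up to translation. We split the proof into two lemmas.

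**Lemma 13.** For periodically $(c,2,4)$-hypercontractive sizes, an $(\epsilon,\epsilon)$ approximation can be computed in time $\mathrm{poly}(b,1/\theta,\mathcal N(\theta))$, where $\theta=\Theta(\epsilon^3/c^8)$ and $\theta\le1/c$.

**Lemma 14.** Let $X_1,\dots,X_n$ be periodically $(c,2,q)$-hypercontractive, with $c\le1/\theta$. Suppose that each is within $\theta^{10}$ in $d_{\rm cdf}$ of an integer-valued variable in $[-R,R]$, where $R\ge1$. Then the short sets can be divided into $O(\log(R/\theta))\cdot n^{K_0}$ classes, where
$$K_0=c^4\,\theta^{-2/(q-2)}\,2^{O(\sqrt{\log(1/\theta)})},$$
so that any two sums in a class are $7\theta$-close up to translation.

**Proof of Theorem 3.** The sizes are periodically $(c,2,4)$-hypercontractive by monotonicity of norms. Take $\theta$ from Lemma 13, and scale the sizes by a common denominator of the atoms of their $\theta^{10}$-approximations. Lemma 14 then applies with $\log R=\mathrm{poly}(b,1/\theta)$. Substituting $\theta=\Theta(\epsilon^3/c^8)$ into $K_0$ gives the bound. ∎

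### 3.1 Proof of Lemma 13

Guess the largest profit $v^*$ in an optimal set, delete the items of larger profit, and replace each $v_i$ by $\lfloor nv_i/(\epsilon v^*)\rfloor$. This standard rounding loses at most an $\epsilon$ fraction of the optimum. It remains to match the optimum when the profits are integers in $[0,n/\epsilon]$.

Number the items so that their standard deviations satisfy $\sigma_1\ge\dots\ge\sigma_n$. Let $N=\lceil C_0c^8/\epsilon^2\rceil$ for a large constant $C_0$. Let $\theta$ be the largest power of $1/2$ below $\epsilon/(60N)$.

For a short set $S$, let $F_S$ be the distribution function given by Fact 12 with error $\theta$. Say that $S^*$ *beats* $S$ if $F_{S^*}\ge F_S-13\theta$ everywhere. In that case
$$\Pr[Z_{S^*}>x]\le\Pr[Z_S>x]+15\theta\quad\text{for all }x.\tag{2}$$
An inequality of this form survives adding the same independent variable to both sums.

The routine **Prune** takes a family of short sets. It keeps a member that beats the most members, deletes everything that this member beats, and repeats on what remains. Of any two sets in one class, one beats the other, according to the sign of the translation. So some member of the largest remaining class beats half of that class. Each round therefore deletes at least a $1/(2\mathcal N(\theta))$ fraction of the family, and at most $2n\mathcal N(\theta)$ sets are kept.

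The algorithm is as follows.

1. Set $\mathcal F(0,0,0)=\{\emptyset\}$, with all undefined families empty. For $m=1,\dots,N$, each $j\in[n]$ and each profit $v$, let $\mathcal F(j,m,v)$ be the result of Prune on
$$\{S\cup\{j\}: S\in\mathcal F(j',m-1,v-v_j),\ j'<j\}.$$
2. For each $j$ and each $i>j$, put $u_{ij}=\lfloor n\sigma_i^2/\sigma_j^2\rfloor$, or $u_{ij}=0$ if $\sigma_j=0$. For each $u,v$, use dynamic programming to find a set $T(j,u,v)\subseteq\{j+1,\dots,n\}$ of least mean among those with $\sum_iu_{ij}=u$ and profit $v$.
3. The candidates are the sets from Step 1 and the unions of a set in $\mathcal F(j,N,\cdot)$ with a set $T(j,\cdot,\cdot)$. Estimate their overflow probabilities to within $\epsilon/4$. Output a most profitable candidate whose estimate is at most $p+3\epsilon/4$.

The running time is as claimed, and the output overflows with probability at most $p+\epsilon$. It suffices to exhibit a candidate of optimal profit that overflows with probability at most $p+\epsilon/2$.

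By (2) and induction, for every set of size $m\le N$, last index $j$ and profit $v$, some member of $\mathcal F(j,m,v)$ dominates it with error $15m\theta\le\epsilon/4$. This settles the case where an optimal set has at most $N$ items.

Otherwise, let $H$ consist of the first $N$ items of an optimal set, with last index $j$, and let $T$ be the rest. Let $T^*=T(j,u,v)$ have the same $u$ and $v$ as $T$, and put $\sigma=\sigma_j$. Then $\mathbf EZ_{T^*}\le\mathbf EZ_T$, and the two variances differ by at most $\sigma^2$.

If $\sigma=0$, replacing $T$ by $T^*$ does no harm. If $\sigma>0$, Fact 8(b) and Lemma 10 couple the two centered sums at expected distance $O(c^2\sigma)$. Fact 8(a) and Lemma 10 give $Q_{Z_H}(x)\le(1+x/\sigma)\cdot O(c^2/\sqrt N)$. So the replacement raises the overflow probability by $O(c^4/\sqrt N)\le\epsilon/4$. Replacing $H$ by its representative costs another $\epsilon/4$. ∎

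### 3.2 Proof of Lemma 14

The main step is the following statement about a single scale.

**Proposition 15.** Let $X_1,\dots,X_n$ be periodically $(c,2,q)$-hypercontractive with $c\le1/\theta$, and let $\tau>0$. The short sets $S$ with $Q_{Z_S}(\tau)\ge\theta^8$ can be divided into $n^{K_0}$ classes with the following property. For $S,S^*$ in one class, there are a real $s$ and a coupling such that
$$\Pr\big[|Z_S-Z_{S^*}-s|>2\theta^{-6}\tau\big]\le6\theta.$$

We first deduce the lemma. Each short sum $Z_S$ is within $\theta^9$ of an integer-valued $\tilde Z_S$ in $[-R/\theta,R/\theta]$. Let $\tau_j=2^j\theta^7$, and assign to $S$ the least $j\ge0$ with $Q_{Z_S}(\tau_j)\ge\theta^8$. Then $j=O(\log(R/\theta))$. Apply the proposition to the sets with each value of $j$, and take $S,S^*$ in one class.

If $j>0$, then $Q_{Z_S}(2\theta^{-6}\tau_j)\le4\theta^{-6}Q_{Z_S}(\tau_{j-1})\le\theta$. Hence $d_{\rm cdf}(Z_S,Z_{S^*}+s)\le7\theta$.

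If $j=0$, the displacement $2\theta^{-6}\tau_0$ equals $2\theta$. Let $s_0$ be an integer nearest to $s$. For every integer $x$,
$$\Pr[\tilde Z_S\le x]\le\Pr[Z_{S^*}+s_0<x+1]+6\theta+\theta^9\le\Pr[\tilde Z_{S^*}+s_0\le x]+6\theta+2\theta^9.$$
The same bound holds with the two sums exchanged. So $d_{\rm cdf}(Z_S,Z_{S^*}+s_0)\le6\theta+4\theta^9\le7\theta$. ∎

### 3.3 Proof of Proposition 15

Rescale so that $\tau=1$, and set
$$g=\theta^{-6},\quad L=15\ln(1/\theta),\quad \delta=e^{-\sqrt L},\quad \rho=6L^2,\quad \delta_0=\frac{\theta^{1/(q-2)}\,\delta^2}{72c^2\rho}.$$
Since $\theta$ is small, $L$ is large. Since $c\le1/\theta$ and $q\ge4$,
$$\rho^2/\delta_0^2=c^4\theta^{-2/(q-2)}2^{O(\sqrt L)}\le g.\tag{3}$$

Let $Y_i=\lfloor X_i\rfloor$, $Y_T=\sum_{i\in T}Y_i$ and $\psi_i=\psi_{Y_i}$. Let $G$ be an independent $\mathrm{Bin}(g,1/2)$ variable. We work on the circle $\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure $\mu$, and define
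$$\Psi_T(t)=g\|t\|^2+\sum_{i\in T}\psi_i(t),\qquad B_T(x)=\{t\in\mathbb T:\Psi_T(t)\le x^2\}.$$
By Minkowski's inequality, $\sqrt{\psi_i}$ and $\sqrt{\Psi_T}$ are subadditive. By (1) and $|\cos\pi t|\le e^{-4\|t\|^2}$, we have $|\varphi_{G+Y_T}|\le e^{-4\Psi_T}$.

Fix a short $S$ with $Q_{Z_S}(1)\ge\theta^8$. When $Z_S$ lies in a given unit interval, $G+Y_S$ takes at most $2g$ values. So $G+Y_S$ has an atom of mass at least $\theta^{14}/2\ge2e^{-L}$. Fourier inversion gives, for every $T\subseteq S$,
$$\int e^{-4\Psi_T}\,d\mu\ge2e^{-L},\qquad\text{and hence}\qquad\mu(B_T(L))\ge e^{-L}.\tag{4}$$

The first claim bounds a supremum over frequencies by an average.

**Claim 16.** Let $T\subseteq S$, $x\ge1$ and $\beta=1/(10Lx^2)$. Let $\nu$ be the probability measure with density proportional to $e^{-\beta\Psi_T}$. If $f\ge0$ is continuous, even and subadditive on $\mathbb T$, then for $k\ge1$,
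$$\sup_{B_T(x)}f^k\le2^{k+2}\int_{B_T(6Lx)}f^k\,d\nu.$$

*Proof.* By Jensen's inequality and (4), $\mathbf E_\nu[\beta\Psi_T]\le\ln\mathbf E_\nu e^{\beta\Psi_T}\le L$. So the set $E=\{\beta\Psi_T\le2L\}=B_T(\sqrt{20}\,Lx)$ has $\nu(E)\ge1/2$.

Let $s\in B_T(x)$ and $t\in E$. Subadditivity gives $s+t\in B_T(6Lx)$ and
$$\beta\Psi_T(s+t)\le\beta\Psi_T(t)+\beta x^2(2\sqrt{20}\,L+1)\le\beta\Psi_T(t)+1.$$
Thus the density of $\nu$ at $t$ is at most $e$ times its density at $s+t$. Integrating $f(s)^k\le2^{k-1}(f(t)^k+f(s+t)^k)$ over $t\in E$ gives
$$\tfrac12f(s)^k\le2^{k-1}(1+e)\int_{B_T(6Lx)}f^k\,d\nu.\qquad∎$$

The next claim plays the role of the critical index.

**Claim 17.** There is a partition $S=H\cup T$ with $|H|\le160L^2\rho^2/\delta_0^2$ such that $\psi_i\le\delta_0^2$ on $B_T(\rho)$ for every $i\in T$.

*Proof.* Start with $T=S$. While some $i\in T$ violates the condition, move it to $H$.

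Take $\beta$ and $\nu$ as in Claim 16 with $x=\rho$, and let $I(T)=\int e^{-\beta\Psi_T}d\mu$. For a violating $i$, that claim with $f=\sqrt{\psi_i}$ and $k=2$ gives $\mathbf E_\nu\psi_i\ge\delta_0^2/16$. Therefore
$$I(T\setminus\{i\})/I(T)=\mathbf E_\nu e^{\beta\psi_i}\ge e^{\beta\delta_0^2/16}.$$
Since $e^{-L}\le I\le1$ throughout, there are at most $16L/(\beta\delta_0^2)$ moves. ∎

Fix this partition and put $B=B_T(L)$. For an integer $a$, write $|a|_B=\sup_{t\in B}\|at\|$. If $|a|_B\le1/6$, the $a$-th Fourier coefficient of $\mathbf 1_B$ has modulus at least $\mu(B)/2$. By Parseval's identity and (4),
$$\#\{a\in\mathbb Z:|a|_B\le1/6\}\le4e^L.\tag{5}$$

We now use periodic hypercontractivity.

**Claim 18.** With $D_i=Y_i-Y_i'$, we have $\sum_{i\in T}\Pr[\,|D_i|_B>\delta\,]\le\theta$.

*Proof.* Let $t\in B_T(\rho)$, represented in $[-1/2,1/2]$. By (3), $|t|\le\rho/\sqrt g\le\delta_0$. The quantities $\|tD_i\|$ and $\|t(X_i-X_i')\|$ differ by at most $|t|$, so
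$$(\mathbf E\|tD_i\|^q)^{1/q}\le c\big(\sqrt{\psi_i(t)}+|t|\big)+|t|\le3c\max\big(\sqrt{\psi_i(t)},|t|\big).$$
Claim 17 and $|T|\le g$ now give
$$\sum_{i\in T}\mathbf E\|tD_i\|^q\le(3c)^q\delta_0^{q-2}\,\Psi_T(t)\le(3c)^q\delta_0^{q-2}\rho^2.$$
For each value of $D_i$, apply Claim 16 with $x=L$, $k=q$ and $f(t)=\|tD_i\|$. By Markov's inequality, the sum in the claim is at most
$$\delta^{-q}\,2^{q+2}(3c)^q\delta_0^{q-2}\rho^2=\theta\Big(\frac{\delta}{12c\rho}\Big)^{q-4}\le\theta.\qquad∎$$

By averaging, there are integers $y_i$ with $\sum_{i\in T}\Pr[\,|Y_i-y_i|_B>\delta\,]\le\theta$. Call a value of $Y_i$ *popular* if it has probability at least $e^{-2L}$. Call it *good* if it is popular and lies within $\delta$ of $y_i$ in $|\cdot|_B$. By (5), the values that are not good have total probability at most $\theta+4e^{-L}|T|\le2\theta$, summed over $i\in T$.

Let $W_i$ be $Y_i$ conditioned on being good, minus one of its good values. Let $W$ be the sum of independent copies of the $W_i$, $i\in T$. Three properties follow.

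- $W$ is within $2\theta$ in $d_{\rm TV}$ of a translate of $Y_T$.
- Every value $a$ of a $W_i$ satisfies $|a|_B\le2\delta$. It is also a difference of two popular values of $Y_i$, so it belongs to a list of at most $ne^{4L}$ integers that does not depend on $S$.
- $\sum_{i\in T}|\psi_{W_i}-\psi_i|\le1$ everywhere. Consequently
$$|\varphi_{G+W}|\le e^{-4(L^2-1)}\ \text{ off }B,\qquad\sum_{i\in T}\psi_{W_i}\le L^2+1\ \text{ on }B.\tag{6}$$

A set of integers is *dissociated* if no nontrivial $\{-1,0,1\}$-combination of its elements vanishes. Let $\Delta$ be a maximal dissociated set of values of the $W_i$. The nonnegative function $\prod_{a\in\Delta}(1+\cos2\pi at)$ has integral $1$ and is at least $(3/2)^{|\Delta|}$ on $B$. By (4), $|\Delta|\le3L$.

Let $\langle x\rangle$ denote the representative of $x$ modulo $1$ in $[-1/2,1/2)$. Define
$$U=\{t:\|at\|\le2\delta\text{ for all }a\in\Delta\}\supseteq B.$$
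Let $\mathcal V$ be the real span of the functions $t\mapsto\langle at\rangle$ on $U$, for $a\in\Delta$. Both $U$ and $\mathcal V$ depend only on $\Delta$. By maximality, every value $a$ of a $W_i$ is a $\{-1,0,1\}$-combination of $\Delta$. So on $U$, the function $t\mapsto\langle at\rangle$ is bounded by $6L\delta<1/2$ and belongs to $\mathcal V$.

**Claim 19.** The dimension $r$ of $\mathcal V$ is at most $2\sqrt L$.

*Proof.* The vectors $z(t)=(\langle at\rangle)_{a\in\Delta}$, $t\in U$, span a space of dimension $r\le3L$. Choose a basis $z(t_1),\dots,z(t_r)$ by Fact 11, and let $k=\lfloor1/(40L\delta)\rfloor\ge e^{\sqrt L/2}$. We show that the translates $U+3\sum_jm_jt_j$, for $m\in\{0,\dots,k-1\}^r$, are disjoint.

Suppose the translates for $m$ and $m^*$ meet. Then for some $t,t^*\in U$, the vector
$$z(t)-z(t^*)+3\sum_j(m_j-m_j^*)z(t_j)$$
has integer entries. These entries are at most $2\delta(2+3rk)<1$ in absolute value, so the vector is zero. Its $j$-th coordinate in our basis gives $3|m_j-m_j^*|\le2$, and thus $m=m^*$.

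It follows that $k^r\le1/\mu(U)\le e^L$. ∎

**Claim 20.** With probability at least $1-\theta$, the variable $G+W$ lies in a fixed set of at most $e^{2L}$ integers.

*Proof.* Fact 11, applied to $z(B)$, gives points $s_1,\dots,s_{r_0}\in B$ with $r_0\le r$ such that $\sup_B|f|\le\sum_j|f(s_j)|$ for all $f\in\mathcal V$. The random function $F(t)=\sum_{i\in T}\langle W_it\rangle$ lies in $\mathcal V$ and is congruent to $Wt$ modulo $1$.

By (6), $F(s_j)$ has variance $\frac12\sum_i\psi_{W_i}(s_j)\le L^2$. By Bernstein's inequality, it is within $L^2$ of its mean except with probability $2e^{-L^2/3}$. So with probability at least $1-\theta$, the vector $(F(s_j))_j$ lies in a fixed cube of side $2L^2$.

Cut this cube into at most $(12rL^2+1)^r\le e^{L/2}$ cells of $\ell_1$-diameter at most $1/6$. Two outcomes in one cell give values $w,w^*$ of $W$ with $|w-w^*|_B\le1/6$. By (5), each cell accounts for at most $4e^L$ values of $W$. Finally, $(g+1)\cdot4e^{3L/2}\le e^{2L}$. ∎

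We can now describe $\varphi_W$ on $U$. Fix $t\in U$. The function $\zeta\mapsto\log\mathbf E\exp(2\pi i\zeta\langle W_it\rangle)$ is analytic and bounded by $1$ on $|\zeta|\le e^{\sqrt L/2}$, because the exponent has modulus at most $1/4$ there. By Cauchy's estimates, its Taylor polynomial of degree $d=\lceil8\sqrt L\rceil$ has error at most $e^{-4L}$ at $\zeta=1$. As a function of $t$, the $j$-th Taylor coefficient is a polynomial of degree $j$ in elements of $\mathcal V$.

Summing over $i\in T$, we get $\varphi_W=e^h$ on $U$, where $|h|\le1/\theta$ and $h$ is uniformly within $e^{-3L}$ of the space $\mathcal P_\Delta$ of complex polynomials of degree at most $d$ in elements of $\mathcal V$. By Claim 19,
$$\dim\mathcal P_\Delta\le\binom{r+d}{d}=2^{O(\sqrt L)}.$$
For each $\Delta$, fix an $e^{-3L}$-net of the ball of radius $2/\theta$ in $\mathcal P_\Delta$, in the supremum norm on $U$. By the usual volume bound, the net can have size $\exp(2^{O(\sqrt L)})$.

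The class of $S$ is specified by $H$, by $\Delta$, and by a net point within $2e^{-3L}$ of $h$. By Claim 17 and (3), the number of classes is at most
$$(n+1)^{160L^2\rho^2/\delta_0^2}\cdot(ne^{4L}+1)^{3L}\cdot\exp(2^{O(\sqrt L)})\le n^{K_0}.$$

Let $S^*$ be in the same class as $S$, with corresponding variable $W^*$. Then $|\varphi_{G+W}-\varphi_{G+W^*}|\le4e^{-3L}$ everywhere. On $U$ this holds because the exponential is $1$-Lipschitz on the left half-plane, and off $U$ it follows from (6). So all point probabilities of the two variables differ by at most $4e^{-3L}$. Claim 20 gives
$$d_{\rm TV}(G+W,G+W^*)\le\theta+4e^{-L}\le2\theta.$$

Undoing the conditioning and adding $Y_H$, we find that $G+Y_S$ is within $6\theta$ in $d_{\rm TV}$ of a translate of $G+Y_{S^*}$. The differences $G+Y_S-Z_S$ and $G+Y_{S^*}-Z_{S^*}$ always lie in $[-1/\theta,g]$. This yields the required coupling. ∎

## 4 Proof of Theorem 5

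Let $D_1,\dots,D_n$ be independent, symmetric, bounded integer variables, of which $n_0$ are declared *mandatory*. Call $S$ *admissible* if it consists of the mandatory indices and exactly $k$ others. Put $P(S)=\Pr[\sum_{i\in S}D_i=0]$.

**Lemma 21.** Suppose that $P(S)\le1/2$ for all admissible $S$, and that $\epsilon<\min(1/4,1/(k+2n_0))$. Then $O(\log(1/\epsilon))$ calls to an $(\epsilon,\epsilon)$ approximation algorithm, on nonnegative translates of the $D_i$, find an admissible set that minimizes $P$ to within $4\epsilon$. The same holds for maximizing $P$.

*Proof.* Use sizes $M+D_i$, where $M$ is an integer larger than $n\max_i\sup|D_i|$. Give mandatory items profit $2$ and the others profit $1$. For minimization, use capacity $(k+n_0)M-1/2$.

Sets of more than $k+n_0$ items always overflow. Among the other sets, exactly the admissible ones have the top profit $k+2n_0$. By symmetry, they overflow with probability $(1+P(S))/2$. Let $p^*\le3/4$ be the least of these probabilities.

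Whenever $p^*\le p\le3/4$, the algorithm must return an admissible set. Binary search therefore finds some $p\le p^*+\epsilon$ at which an admissible set is returned. That set overflows with probability at most $p^*+2\epsilon$.

For maximization use capacity $(k+n_0)M$, which gives overflow probability $(1-P(S))/2$. ∎

We reduce from three-dimensional matching. There are three classes of $k$ elements each and a list of at least $k$ triples, each with one element from every class. The question is whether some $k$ triples are disjoint. This problem is NP-hard, so under ETH it has no $2^{O(k^\kappa)}$ algorithm for some $\kappa>0$. By padding, we take $k=2^{r-1}$ with $r$ large.

Each triple $e$ becomes a non-mandatory item and receives a uniform sign $\xi_e$. All the random variables introduced below are independent. In each construction, conditioning on everything except one sign shows that $P\le1/2$.

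### 4.1 Proof of parts (i) and (ii)

Number the elements $1,\dots,3k$, and let $\omega\le1/(100k^3)$. Let $J_e$ take each of the six values $\pm u$, $u\in e$, with probability $\omega$, and let it be $0$ otherwise. Suppose that $|S|=k$ and that element $u$ occurs in $m_u$ triples of $S$. Splitting according to the number of nonzero terms gives
$$\Pr\Big[\sum_{e\in S}J_e=0\Big]=(1-6\omega)^k+2\omega^2(1-6\omega)^{k-2}\sum_u\binom{m_u}2+\eta,$$
where $0\le\eta\le36k^3\omega^3$. So every non-matching has a value at least $\omega^2$ larger than every matching.

For (i), take $D_e=4k^2\xi_e+J_e$ and $\omega=1/(100k^3)$. Then $|D_e|\le8k^2$, while its standard deviation is at least $4k^2$.

For (ii), take $D_e=\xi_e+2kJ_e$ and $\omega=(7k^2)^{-q}/100$. The variable $A=(D_e-D_e')/2$ is an integer, and it satisfies
$$\Pr[|A|=1]\ge4/9,\qquad\mathbf E|A|^q\le1+12\omega(7k^2)^q\le2.$$
Since $\|2tA\|\le|A|\cdot\|2t\|$, Definition 2 holds with $c=\frac32\cdot2^{1/q}<2$.

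In both cases, $\sum_{e\in S}D_e$ vanishes exactly when $\sum_{e\in S}\xi_e$ and $\sum_{e\in S}J_e$ both vanish. The gap in $P$ is thus at least $\omega^2/(k+1)$. Lemma 21 finds a matching, if one exists, with $1/\epsilon=O(k^7)$ in case (i) and $1/\epsilon=O_q(k^{4q+1})$ in case (ii). The stated running times would then be $2^{O(k^{7\gamma}\log k)}$, which is impossible for $\gamma<\kappa/7$. ∎

### 4.2 Proof of part (iii)

Identify each of the three classes with $\mathcal U=\{u\in\{\pm1\}^r:u_1=1\}$. Let $\Gamma\in\mathbb Z^r$ have independent coordinates, each equal to half the sum of $2r^5$ uniform signs. For nonnegative integers $(m_u)_{u\in\mathcal U}$ with sum $k$, define
$$\Phi(m)=\Pr\Big[\Gamma+\sum_{u\in\mathcal U}\sum_{l=1}^{m_u}\xi_{u,l}\,u=0\Big].$$

**Lemma 22.** If $m$ is not the all-ones vector $\mathbf 1$, then $\Phi(m)\ge\Phi(\mathbf 1)+2^{-7r^2}$.

*Proof.* With $w(t)=\prod_j\cos(t_j/2)^{2r^5}$, Fourier inversion gives
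$$\Phi(m)=(2\pi)^{-r}\int_{[-\pi,\pi]^r}w(t)\prod_u\cos(u\cdot t)^{m_u}\,dt.$$
Outside the box $[-1/r,1/r]^r$ we have $w\le e^{-r^3/4}$. Inside it all the cosines are positive, and we put
$$w_1(t)=w(t)\prod_u\cos(u\cdot t),\qquad h(t)=\sum_u(m_u-1)\ln\cos(u\cdot t).$$

For $s\in\{\pm1\}^r$, let $s\circ t$ be the coordinatewise product. Then $w_1(s\circ t)=w_1(t)$. Also $\mathbf E_s\,h(s\circ t)=0$, because $\sum_u(m_u-1)=0$. The contribution of the box to $\Phi(m)-\Phi(\mathbf 1)$ is therefore
$$(2\pi)^{-r}\int_{[-1/r,1/r]^r}w_1\,(e^h-1-h)\,dt,\tag{7}$$
and this integrand is nonnegative.

Write $\chi_A(s)=\prod_{j\in A}s_j$. The even extension of $m-\mathbf 1$ to the cube is nonzero and has mean zero. So for some nonempty $A$ of even size, the integer $M_A=\sum_u(m_u-1)\chi_A(u)$ is nonzero. With $f=-\ln\cos$,
$$\mathbf E_s[\chi_A(s)h(s\circ t)]=-M_A\,\mathbf E_s[\chi_A(s)f(s\cdot t)]=-M_A\prod_{j\in A}t_j\cdot\mathbf E f^{(|A|)}(y\cdot t).$$
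Here $y_j$ is uniform on $[-1,1]$ for $j\in A$ and is a uniform sign otherwise. The second equality is the fundamental theorem of calculus, applied once for each $j\in A$.

The derivatives of $f'=\tan$ at $0$ vanish in even orders and are positive integers in odd orders. Hence $f^{(|A|)}\ge1$ on $[-1,1]$, and so $\mathbf E_s\,h(s\circ t)^2\ge\prod_{j=1}^rt_j^2$.

Now restrict (7) to the region where $a\le|t_j|\le2a$ for all $j$, with $a=4^{-r}$. This region is invariant under sign changes. On it, $w_1\ge1/2$ and $|h|\le1$, so $e^h-1-h\ge h^2/3$. We conclude that
$$\Phi(m)-\Phi(\mathbf 1)\ge\tfrac16(2\pi)^{-r}(2a)^ra^{2r}-2e^{-r^3/4}\ge2^{-7r^2}.\qquad∎$$

It remains to test the three classes with one sum. For a power of two $\Lambda\ge2$, define from fresh signs
$$V_\Lambda=\tfrac12\Big((\Lambda-1)\xi+\sum_{0\le j<\log_2\Lambda}2^j\xi_j\Big).$$
This is an equal mixture of the uniform laws on $\{0,\dots,\Lambda-1\}$ and $\{-\Lambda+1,\dots,0\}$. So for integers $|y|<\Lambda$,
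$$\Pr[V_\Lambda=y]=\frac{1+\mathbf 1[y=0]}{2\Lambda}.$$

Let $S$ be a set of $k$ triples $e=(e_1,e_2,e_3)$, and put $\Lambda=2^{8r^2}$. For $l=1,2,3$, form the vector
$$\Big(\Gamma^{(l)}+\sum_{e\in S}\xi_ee_l,\ V_\Lambda^{(l)}\Big)\in\mathbb Z^{r+1},$$
where superscripts denote independent copies. Read its entries as signed digits in base $k+r^5+1$, with the last entry most significant. This gives an integer $y_l$ that vanishes only when the vector does. Moreover $|y_l|<\Lambda_1$ for a power of two $\Lambda_1=2^{O(r^2)}$. Set
$$Z=2\sum_{l=1}^3(2\Lambda_1)^{l-1}\big(y_l+V^{(l)}_{\Lambda_1}\big).$$

This is a sum of independent signs with integer weights. There is one term for each triple in $S$, and there are $\mathrm{poly}(r)$ further terms that do not depend on $S$. We make the latter mandatory. Let $m^{(l)}$ count how often $S$ uses each element of class $l$. Then
$$\Pr[Z=0]=(2\Lambda_1)^{-3}\,\mathbf E\prod_{l=1}^3(1+\mathbf 1[y_l=0])=(2\Lambda_1)^{-3}\Big(1+\frac1\Lambda\sum_{l=1}^3\Phi(m^{(l)})+\eta\Big),$$
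where $0\le\eta\le4/\Lambda^2$ because the $V^{(l)}_\Lambda$ are independent.

By Lemma 22, every non-matching exceeds every matching by at least
$$(2\Lambda_1)^{-3}\Lambda^{-1}\big(2^{-7r^2}-4/\Lambda\big)=2^{-O(r^2)}.$$
Lemma 21 therefore solves the matching problem with $n=\mathrm{poly}(k)$ and $\log(1/\epsilon)=O(\log^2k)$. The stated running time would be $2^{k^{O(\gamma)}}$, which is impossible for small $\gamma$. ∎

## 5 Proofs of Theorem 6 and Theorem 7

Both upper bounds use the algorithm of Lemma 13 with a better estimate of $\mathcal N(\theta)$.

### 5.1 Proof of Theorem 6

Take $c=3/\sqrt\alpha$, which is valid even for $\alpha/2$-balanced laws by Proposition 23. Then $\theta=(\alpha\epsilon)^{\Theta(1)}$. Scale and translate the sizes so that they are integers of $\mathrm{poly}(b)$ bits and each has an atom at $0$. Let $r=\lceil(2/\alpha)\ln(1/\theta)\rceil$, and fix a short set $S$.

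A *frame* is a sequence of distinct items of $S$ together with one atom $w_j$ of each. Its *gap* is the least absolute value of a nontrivial $\{-1,0,1\}$-combination of the $w_j$. The empty frame has infinite gap. Let $\tau$ be the largest gap of a frame of length $r$, or $0$ if there is no such frame.

Suppose $\tau>0$, and take a frame of length $r$ with gap $\tau$. Its $j$-th item is a mixture that, with weight $2\alpha$, is uniform on $\{0,w_j\}$. Condition on which frame items are in this state, and on the values of all other items. If $k$ items are in this state, then $Z_S$ is uniform on $2^k$ points at mutual distance at least $\tau$. So every half-open interval of length $\tau$ has probability at most $\mathbf E2^{-k}=(1-\alpha)^r\le\theta^2$.

Now take a longest frame with gap greater than $\tau$. Its length is less than $r$. By maximality, every atom of every other item of $S$ lies within $\tau$ of a $\{-1,0,1\}$-combination of its $w_j$. Move each such atom to such a combination. The sum moves by at most $\tau/\theta$, so its law changes by at most $\theta$ in $d_{\rm cdf}$.

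Next, in each modified item, round all probabilities but one down to multiples of $\alpha\theta^2$, and give the excess to the remaining atom. This costs another $\theta$ in total and leaves the items $\alpha/2$-balanced.

For a fixed frame, only $\exp(\alpha^{-O(1)}\log(1/\theta))$ modified laws are possible. Apply Lemma 14, with $q=\log(1/\theta)$, to a list containing $1/\theta$ copies of each. It produces $\mathrm{poly}(b)\exp(\alpha^{-O(1)}2^{O(\sqrt{\log(1/\theta)})})$ classes. Two short sets with the same frame and the same class are $(2\theta+7\theta+2\theta)$-close up to translation. There are at most $(n/\alpha+1)^r$ frames, and the upper bound follows.

For the lower bound we use the splitting idea of Pătraşcu and Williams [PW]. Under ETH, there is $\kappa>0$ such that Subset Sum on $m$ positive integers of $O(m)$ bits has no $O(2^{\kappa m})$ algorithm. This follows from the sparsification lemma [IPZ] and the textbook reduction from 3-SAT.

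Split the integers into $k$ nearly equal groups, where $k$ is a constant. Let $x_0$ be the target, and let $\Lambda$ be an integer exceeding $x_0$ plus $k$ times the sum of all the integers. For each group $j\in[k]$ and each subset sum $x$ of that group, create a uniform sign with weight $x+\Lambda(k+2)^j$. Add one mandatory sign with weight $x_0+\Lambda\sum_j(k+2)^j$.

An admissible sum can vanish only if, in every group, the chosen signs add up to minus the mandatory sign. This forces exactly one choice per group, and the chosen values $x$ must then total $x_0$. So $P(S)=2^{-k}$ if $S$ encodes a solution, and $P(S)=0$ otherwise.

Apply Lemma 21 with $\epsilon=2^{-k-3}$ and $n=O_k(2^{m/k})$. The excluded algorithm would solve Subset Sum in time $2^{(\gamma+O(1/k))m}\,\mathrm{poly}_k(m)$. This is a contradiction for $\gamma<\kappa$ and large $k$. ∎

### 5.2 Proof of Theorem 7

Here $c=O(1)$ and $\theta=\Theta(\epsilon^3)$. Let $\ell=\lceil C_1\log(1/\theta)\rceil$ for a large constant $C_1$, and write $\sigma_T^2=\operatorname{Var}Z_T$. From a short set $S$, repeatedly remove the item of largest variance as long as it carries more than a $1/\ell$ fraction of the remaining variance. Stop after at most $\ell^2$ removals. Let $H$ be the removed set and $T$ the rest. There are $n^{O(\ell^2)}$ choices for $H$.

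If $T$ is empty or $|H|=\ell^2$, then $\sigma_T^2\le e^{-\ell}\sigma_S^2$. By the density bound in Fact 9, $Z_S$ is then $\theta$-close to $Z_H$ up to translation, and $H$ specifies the class.

Otherwise $\sigma_i^2\le\sigma_T^2/\ell$ for all $i\in T$. Record a number $\sigma\in[\sigma_T,2\sigma_T]$ of the form $2^j\sigma_i$, for which there are $O(n\ell)$ choices. Let $\varphi$ be the characteristic function of $(Z_T-\mathbf EZ_T)/\sigma$. By (1) and inequality (8) of the appendix, for $|t|\ge2\sqrt\ell$,
$$|\varphi(t)|\le\exp\Big(-\Omega\Big(\sum_{i\in T}\ell\sigma_i^2/\sigma_T^2\Big)\Big)\le\theta^3.$$

By the tail bound in Fact 9, $\varphi$ is analytic and $O(1)$ in a strip of constant width about the real axis. On $[-2\sqrt\ell,2\sqrt\ell]$ it is therefore determined to within $\theta^3$ by $O(\sqrt\ell)$ Taylor expansions, each with $O(\ell)$ coefficients of $O(\ell)$ bits. Record these as well.

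Two normalized tails with the same record have characteristic functions within $O(\min(\theta^3,t^2))$ of each other, and both have density at most $2$. Fact 8(c), with cutoff $\theta^{-2}$, puts them within $\theta$ in $d_{\rm cdf}$. Hence $\mathcal N(\theta)\le n^{O(\ell^2)}2^{O(\ell^{5/2})}$, which gives the theorem. ∎

## A Periodic hypercontractivity of standard distributions

**Proposition 23.** For every $q\ge4$, the following laws and their affine images are periodically $(c,2,q)$-hypercontractive.

| Law of $X$ | Value of $c$ |
|---|---|
| $\alpha$-balanced | $2/\sqrt\alpha$ |
| Log-concave, including Gaussian, exponential, Laplace, uniform and Maxwell | $O(q)$ |
| Poisson with mean $\lambda$ | $O(q(1+\lambda^{-1/2}))$ |
| A fixed law with a density and exponential tails, including any Beta or Gamma law | $O_X(q)$ |

*Proof.* Let $D=X-X'$ and $t\ne0$.

*Balanced laws.* Let the atoms $a,a^*$ maximize $s=\|t(a-a^*)\|$. Whatever the value of $X'$, one of $\|t(a-X')\|$ and $\|t(a^*-X')\|$ is at least $s/2$. So $\psi_X(t)\ge\alpha s^2/4$, while $\|tD\|\le s$ always.

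*Log-concave laws.* Let $\sigma^2=\operatorname{Var}X$ and $m=\min(1,\sigma|t|)$. The set of $x\in[-4\sigma,4\sigma]$ with $\|tx\|\le m/40$ has length at most $(8\sigma|t|+2)\,m/(20|t|)\le\sigma/2$. The density of $D$ is at most $1/\sigma$, and $\Pr[|D|>4\sigma]\le1/8$. So $\|tD\|>m/40$ with probability at least $3/8$, which gives
$$\psi_X(t)=\Omega(\min(1,\sigma^2t^2)).\tag{8}$$
On the other hand, $\|tD\|\le\min(1,|tD|)$ has $L^q$ norm $O(qm)$ by Fact 9.

*Poisson laws.* Here $|\varphi_X(t)|^2\le e^{-16\lambda\|t\|^2}$, so (1) gives $\psi_X(t)=\Omega(\min(1,\lambda\|t\|^2))$. Also $\|tD\|\le\min(1,\|t\|\,|D|)$, and $D$ has $L^q$ norm $O(q(1+\sqrt\lambda))$.

*A fixed law with a density.* The function $1-|\varphi_X(t)|^2$ is continuous, is positive for $t\ne0$, has order $t^2$ near $0$, and tends to $1$ at infinity. So $\psi_X(t)=\Omega_X(\min(1,t^2))$ by (1). Exponential tails give $D$ an $L^q$ norm of $O_X(q)$, and $\|tD\|\le\min(1,|tD|)$ completes the proof. ∎
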